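# Which Information Bottleneck Problems Are Successively Refinable? Tree Channels, a Sharp Cardinality Bound and Generic Failure on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** An information bottleneck (IB) problem is successively refinable when optimal representations of different complexities can be chosen so that each contains the coarser ones. Charvin, Catenacci Volpi and Polani proved two-stage refinability for a binary source $X$ and a binary relevancy variable $Y$. They also gave a convex hull criterion under an injectivity assumption, and observed failures numerically. We strengthen these results and prove converses, all on finite alphabets. The hull criterion holds for any number of stages, and needs no injectivity if the information curve is strictly concave. A class of *tree channels* $p(Y|X)$, containing all binary-input and all deterministic channels, is refinable for every source distribution and any number of stages. Conversely, if $p(X,Y)$ has full support and is refinable, then the rows of $p(Y|X)$ satisfy the triangle inequality for the Kullback–Leibler divergence. There are then at most $2^d$ distinct rows, where $d$ is their affine dimension, and this bound is attained for every $d$. In particular, a full-support problem with binary $Y$ is refinable if and only if there are at most two distinct rows. We also prove that a channel with positive entries is refinable for every source if and only if it has at most two distinct rows. Finally, whenever $|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$, two-stage refinement fails for an open set of joint distributions of full measure.

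**Keywords:** information bottleneck; successive refinement; Blackwell order; antipodal sets; Ax–Schanuel theorem

## 1. Introduction

### 1.1. Motivation and Outline

Suppose that a system observes a source $X$ and stores a representation $T$ of it, in order to predict a relevancy variable $Y$. The information bottleneck [1] describes the best such representations. A *bottleneck with parameter* $\lambda>0$ is a maximiser in

$$I_Y(\lambda):=\max_{T-X-Y,\ I(X;T)\le\lambda} I(Y;T).\tag{1}$$

When the budget $\lambda$ grows, the system would like to extend what it has stored without discarding anything. If this is compatible with optimality at every stage, there is *successive refinement* (SR).

The two central results on exact SR in [2] are a geometric criterion, valid for two stages under an injectivity assumption (Proposition 4 there), and two-stage refinability for $|\mathcal X|=|\mathcal Y|=2$ (Proposition 5 there). The experiments in [2] suggest that SR often fails on larger alphabets. This leaves two questions: which other problems are refinable, and are they the rule or the exception?

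Section 2 gives our positive results. Theorem 1 extends the geometric criterion to any number of stages, and removes injectivity for strictly concave information curves. Theorem 2 proves refinability for tree channels, which exist on alphabets of every size.

Section 3 gives the converses, which are our main contribution. They rest on two obstructions, both for channels with positive entries.

- **At high rates**, SR requires a triangle inequality between the rows of the channel (Theorem 3). This gives a sharp bound on the number of distinct rows (Theorem 4), and classifies all full-support problems with binary $Y$ (Corollary 1).
- **At low rates**, if there are at least three distinct rows, SR on a set of sources of positive measure forces the channel to be symmetric under an exchange of two inputs. Even symmetric channels fail on an open set of sources (Theorem 5). As a result, almost every problem with $|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$ is non-refinable (Corollary 2).

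Sections 4–6 discuss interpretations and limitations. The longer proofs are in the appendices.

### 1.2. Related Work

SR originates in rate-distortion theory, where Equitz and Cover [3] gave the Markov chain characterisation and a non-refinable ternary example. Its IB version has an operational coding meaning [4,5,6]. Refinability is known for doubly symmetric binary variables [5,6], for $Y=X$ [7], and for binary, deterministic and Gaussian problems [2].

We use the convex envelope method of Witsenhausen and Wyner [8]. The IB of Hamming channels with uniform input is solved in [9]. Tang and Chen [10] proved that binary sources admit binary bottlenecks, and we borrow their concavity observation in Appendix C.6.

In economics, it is known that with two states a more convex objective leads to a more informative optimal experiment; see [11, Proposition 4], [12, Proposition 3.6] and [13, Proposition 2]. The binary-source case of Theorem 2 is essentially this fact, so we do not claim it as new. The new part is the extension to trees. With three or more states, [12, Proposition 3.7] obtains counterexamples by designing the cost function. In the IB the cost is fixed, so that construction is unavailable.

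The volume argument in Theorem 4 is due to Danzer and Grünbaum [14]. The low-rate analysis starts from the strong data processing constant [15], which marks the onset of non-trivial bottlenecks [16]. It then uses a transcendence theorem of Ax [17]. We are not aware of an earlier classification or genericity theorem for SR of the IB.

### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

All alphabets are finite and logarithms are natural. We write $k=|\mathcal X|$, $\Delta$ for the simplex on $\mathcal X$, and $e_x$ for its vertices. The source distribution $p\in\Delta$ has full support. The channel $W=p(Y|X)$ has rows $W_x$, and $uW:=\sum_xu_xW_x$. We call $W$ *positive* if all its entries are positive. We call it *reduced* if its rows are distinct and no two of its columns are proportional.

The *rate* of a representation $T$ is $I(X;T)$. Its *decoders* are the points $u_t=P(X=\cdot\,|T=t)\in\Delta$, and $\mathcal H(T)$ is their convex hull. The *law* of $T$ will mean the law of $u_T$. Every finitely supported law with mean $p$ occurs. We write $T\preceq T'$ if the encoder of $T$ is that of $T'$ followed by a channel.

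**Definition 1.** *There is SR for $\lambda_1<\dots<\lambda_n$ if there are bottlenecks $T_1\preceq\dots\preceq T_n$ with these parameters. The problem $(p,W)$ is* refinable *if this holds for all $n$ and all parameters. It is* pairwise refinable *if this holds for $n=2$ and all parameters.*

This agrees with the definition in [2], by Propositions 1 and 8 there. All our negative results concern the weaker, pairwise property.

#### 1.3.2. General Facts

We use the slope $s=1/\beta\ge0$ in place of the usual Lagrange parameter $\beta$. Call $T$ *$s$-optimal* if it minimises

$$sI(X;T)-I(Y;T)=\mathbb E\,G_s(u_T)-G_s(p),\qquad G_s(u):=H(uW)-sH(u).\tag{2}$$

The following facts are standard [8,18].

**(F1)** $T\preceq T'$ if and only if $\mathbb E\phi(u_T)\le\mathbb E\phi(u_{T'})$ for all continuous convex $\phi$. In this case $\mathcal H(T)\subseteq\mathcal H(T')$.

**(F2)** Let $A\le G_s$ be an affine function that equals the lower convex envelope of $G_s$ at $p$. Then $T$ is $s$-optimal if and only if all its decoders are *contact points*, that is, points where $G_s=A$. The same holds for any continuous function in place of $G_s$.

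**(F3)** The function $I_Y$ is concave and non-decreasing. An $s$-optimal $T$ is a bottleneck whose parameter is its rate, and $s$ is a supergradient of $I_Y$ there. If $s$ is a supergradient at $\lambda$, then the minimum of (2) is $s\lambda-I_Y(\lambda)$. Every bottleneck with parameter $\lambda$ is then $s$-optimal, and has rate $\lambda$ if $s>0$.

**(F4)** Suppose that the slopes $s>s'>0$ have unique and different optimal laws $T(s),T(s')$, with positive rates $\lambda(s),\lambda(s')$. Adding the two optimality inequalities gives $\lambda(s)\le\lambda(s')$, and equality would contradict uniqueness. By (F3), there is SR for these two parameters if and only if $T(s)\preceq T(s')$.

Now let $W$ be positive and $s>0$. Contact points are interior, because $H(uW)$ is smooth on $\Delta$ while $H(u)$ has infinite slope at the boundary. For interior $u$, put

$$\gamma_s(u)_x:=s\log u_x-\sum_yW_x(y)\log (uW)(y).$$

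The tangent plane of $G_s$ at $u$ is $\langle\cdot,\gamma_s(u)\rangle$, and

$$G_s(u')-\langle u',\gamma_s(u)\rangle=sD(u'\|u)-D(u'W\|uW).\tag{3}$$

In particular, $\gamma_s$ takes the same value at all contact points. On *tangent vectors*, those with $\sum_xv_x=0$, the Hessian of $G_s$ is

$$Q_{s,u}(v,v')=s\sum_x\frac{v_xv'_x}{u_x}-\sum_y\frac{(vW)(y)\,(v'W)(y)}{(uW)(y)}.$$

Direct differentiation gives

$$\langle v',d\gamma_s(u)v\rangle=Q_{s,u}(v,v'),\qquad\langle u,d\gamma_s(u)v\rangle=0.\tag{4}$$

**Lemma 1.** *(i) Merging inputs with equal rows, or outputs with proportional columns, does not change the parameters for which there is SR. (ii) The pairwise refinable joint distributions form a closed set.*

**Proof.** See Appendix A. □

## 2. Refinable Problems

### 2.1. The Convex Hull Criterion Without Injectivity

By (F1), SR implies that the hulls of suitable bottlenecks are nested. The converse is proved in [2] for $n=2$ under condition (a) below.

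**Theorem 1.** *Let $T_1,\dots,T_n$ be bottlenecks with parameters $0<\lambda_1<\dots<\lambda_n\le H(X)$, such that $\mathcal H(T_1)\subseteq\dots\subseteq\mathcal H(T_n)$. Assume that each $i\ge2$ satisfies one of the following:*

*(a) the decoders of $T_i$ are linearly independent;*

*(b) $\lambda_i$ lies in no non-degenerate subinterval of $[0,H(X)]$ on which $I_Y$ is affine.*

*Then there is SR for $(\lambda_1,\dots,\lambda_n)$.*

**Proof.** Put $T_1'=T_1$. Suppose that the decoders of $T'_{i-1}$ are among those of $T_{i-1}$, and write each as a convex combination of decoders of $T_i$. This defines a law $T_i'$ with mean $p$, carried by the decoders of $T_i$. By (F1), $T'_{i-1}\preceq T'_i$. It remains to show that $T_i'$ is a bottleneck with parameter $\lambda_i$.

Under (a), the mean determines the weights, so $T_i'$ has the law of $T_i$.

Under (b), let $s$ be a supergradient at $\lambda_i$. The decoders of $T_i$ are contact points, so $T_i'$ is $s$-optimal by (F2). By (F3), the supporting line of slope $s$ touches $I_Y$ both at $\lambda_i$ and at the rate of $T_i'$. Condition (b) forces these to be equal. □

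Thus, for a strictly concave information curve, SR is equivalent to the existence of bottlenecks with nested hulls. This proves the characterisation in Conjecture 2(i) of [2], without the unproved Conjecture 1 on which it was based.

### 2.2. Tree Channels

Consider a rooted binary tree whose leaves are the source symbols. We identify each node with the set of leaves below it. An internal node $v$ has two children, $v0$ and $v1$.

**Definition 2.** *$W$ is a* tree channel *if there is such a tree with the following property. For each output $y$ there is an internal node $v(y)$ such that $x\mapsto W_x(y)$ vanishes outside $v(y)$ and is constant on each child of $v(y)$.*

Every binary-input channel is a tree channel. So is every deterministic channel: choose a tree in which the fibres are nodes. So is any channel that reveals the cell of $X$ in a randomly chosen member of a chain of nested partitions. For three inputs, the class contains all channels whose columns have the form $(a,b,0)$ or $(c,c,d)$.

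**Theorem 2.** *If $W$ is a tree channel, then $(p,W)$ is refinable for every $p$.*

**Proof.** See Appendix B. The objective (2) splits into one binary problem per node. We solve all of them at once by letting each node emit a simulated signal whenever $X$ is not below it. □

## 3. Obstructions to Successive Refinement

### 3.1. High Rates: A Triangle Inequality

Write $D_{xi}:=D(W_x\|W_i)$. Apart from ties, these numbers decide SR at high rates, whatever the source distribution.

**Theorem 3.** *Let $W$ be positive with $k\ge2$ distinct rows, and let $p$ have full support.*

*(i) If $D_{xi}>D_{xm}+D_{mi}$ for some $x,m,i$, then SR fails for pairs $\lambda_1<\lambda_2$ arbitrarily close to $H(X)$.*

*(ii) If $D_{xi}<D_{xm}+D_{mi}$ for all distinct $x,m,i$, then there is $\lambda_0<H(X)$ such that SR holds for all $\lambda_0<\lambda_1<\dots<\lambda_n$.*

**Proof.** See Appendices C.1 and C.2. At a small slope $s$, the decoder near $e_i$ gives $x$ a probability of roughly $e^{-D_{xi}/s}$. In a two-stage system, $x$ can also be confused with $i$ by way of $m$. In case (i), this indirect confusion is too likely. □

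The triangle inequality strongly restricts the geometry of the rows.

**Theorem 4.** *Let $p(X,Y)$ have full support and be pairwise refinable. Let $d\le|\mathcal Y|-1$ be the dimension of the affine hull of the rows of $W$. Then $W$ has at most $2^d$ distinct rows. For every $d\ge1$, some full-support refinable problem attains this bound.*

**Proof.** By Lemma 1 we may assume that the rows are distinct, and we may take $d\ge1$. For $m\ne i$, define the linear functional $\phi(w)=\sum_yw(y)\log\frac{W_m(y)}{W_i(y)}$. Then

$$D_{xi}-D_{xm}-D_{mi}=\phi(W_x)-\phi(W_m).$$

By Theorem 3(i), the maximum of $\phi$ over the rows is attained at $W_m$. Exchanging $m$ and $i$ shows that the minimum is attained at $W_i$. These two values differ by $D_{mi}+D_{im}>0$.

We now follow [14]. Let $P$ be the convex hull of the rows, and put $P_m=(P+W_m)/2\subseteq P$. The hyperplane where $\phi$ equals the average of its two extreme values separates $P_m$ from $P_i$. So the $k$ sets $P_m$ have disjoint interiors, and each has volume $2^{-d}\operatorname{vol}P$. Hence $k\le2^d$.

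For equality, let $X$ be uniform on $\{0,1\}^d$. Let $Z_j$ be the output of a binary symmetric channel with input $X_j$ and crossover probability in $(0,1/2)$. Put $Y=(J,Z_J)$, where $J$ is an independent uniform index. There are $2^d$ distinct positive rows, of affine dimension $d$.

Let $I_1$ be the information curve of $(X_1,Z_1)$. Independence gives $\sum_jI(X_j;T)\le I(X;T)$. For $I(X;T)\le\lambda$, concavity therefore yields

$$I(Y;T)=\frac1d\sum_jI(Z_j;T)\le\frac1d\sum_jI_1\big(I(X_j;T)\big)\le I_1(\lambda/d).$$

A product of binary bottlenecks with parameter $\lambda/d$ attains this bound. By Theorem 2, these products can be chosen nested. □

Taking $d\le1$ and using Theorem 2 gives a full classification for binary relevancy.

**Corollary 1.** *A full-support problem with $|\mathcal Y|=2$ is refinable if and only if $P(Y=1|X=x)$ takes at most two values. Otherwise it is not even pairwise refinable.*

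### 3.2. Low Rates: Generic Failure

Theorem 3 does not settle the typical case. For instance, all channels close to a positive, informative ternary symmetric channel satisfy the strict triangle inequalities. A second obstruction appears at low rates.

Call a permutation $\sigma$ of $\mathcal X$ a *symmetry* of $W$ if there is a permutation $\tau$ of $\mathcal Y$ with $W_{\sigma x}(\tau y)=W_x(y)$ for all $x,y$.

**Theorem 5.** *Let $W$ be positive and reduced, with $k\ge3$.*

*(i) If no transposition is a symmetry of $W$, then $(p,W)$ is not pairwise refinable for almost every $p$.*

*(ii) In all cases, $(p,W)$ is not pairwise refinable for a non-empty open set of $p$.*

**Proof.** We outline the argument, which is given in Appendices C.3–C.7. For almost every $p$, the low-rate bottlenecks have exactly two decoders, so SR confines them to a fixed line. Ax's theorem shows that this line must move mass proportionally between two groups of symbols. Continuing the solution to $s=0$ then shows, for almost every $p$, that the groups are single symbols exchanged by a symmetry. For (ii), refinability of almost every source would make every permutation a symmetry. An expansion at the uniform source rules this out. □

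**Corollary 2.** *(i) A positive channel is refinable for every source if and only if it has at most two distinct rows.*

*(ii) If $|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$, then the joint distributions that are not pairwise refinable form an open set of full Lebesgue measure.*

**Proof.** Part (i) follows from Lemma 1 and Theorems 2 and 5(ii). For (ii), almost every $W$ is positive and reduced, and has no row that is a permutation of another row. Such a channel has no transposition symmetry. Apply Theorem 5(i), Lemma 1(ii) and Fubini's theorem. □

## 4. Interpretations: Decision Problems and Deep Learning

By Blackwell's theorem [18], Corollary 2(ii) has a decision-theoretic reading. For almost every problem with $|\mathcal X|\ge3$ and $|\mathcal Y|\ge2$, there are two budgets with the following property. However the two bottlenecks are chosen, the coarser one is strictly better in some decision problem about $X$. Equivalently, the unique information used in [2] to measure soft SR is strictly positive.

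The layers of a feed-forward network form a chain for $\preceq$. Consider a binary classification task with full support and at least three distinct class posteriors. By Corollary 1, there are two complexities at which no two layers can both be IB-optimal. This holds for every architecture and training method.

## 5. Limitations and Future Work

Our converses assume positive channels. Theorem 2 shows that some such assumption is needed, and we do not claim that tree channels are the only channels refinable for every source. We also leave open the case of ties in Theorem 3, and the description of the refinable sources of a symmetric channel.

The bound in Theorem 4 is sharp in the affine dimension, but we have not shown that $2^{|\mathcal Y|-1}$ is attained. We do not settle Conjecture 1 or Conjecture 2(ii) of [2]. Finally, our results concern exact SR on finite alphabets and do not estimate the loss when it fails. They are thus compatible with the small losses observed in [2].

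## 6. Conclusions

The refinability of binary problems extends to all tree channels. Among positive channels, however, only those with at most two distinct rows are refinable for every source. Once the source has three or more symbols and the relevancy variable has at least two, exact refinability has measure zero.

## Appendix A. Section 1 Details

**Proof of Lemma 1.** (i) Merging proportional columns preserves $I(Y;T)$ for every $T$.

Let $S$ be the class of $X$ under equality of rows. Replacing an encoder $P(T|X)$ by $P(T|S)$ preserves $I(Y;T)$, does not increase the rate, and preserves $\preceq$. Conversely, a representation of $S$ is a representation of $X$ with the same two informations. So the two problems have the same curve and the same SR parameters.

(ii) Fix $\lambda_1<\lambda_2$ and a convergent sequence of pairwise refinable distributions. For each of them, choose bottlenecks of the form $T_1$ and $T_2=(T_1,S_2)$. By the support lemma [19, Appendix C], we may take $|\mathcal T_1|\le k+3$ and $|\mathcal S_2|\le k+1$ while preserving all four mutual informations. Pass to a subsequence along which the encoders converge.

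The value $I_Y(\lambda)$ is lower semicontinuous in the joint distribution. Indeed, erasing an optimal representation with small probability makes it feasible for all nearby distributions. The limiting encoders are therefore feasible and optimal. □

## Appendix B. Section 2 Details

### B.1. Binary Sources

The monotonicity in the next lemma is the two-state argument of [11,12,13].

**Lemma A1.** *Let $B$ be a binary source, $Z$ the output of a channel with input $B$, and $w\ge0$. Call $T$ $s$-optimal if it minimises $sI(B;T)-wI(Z;T)$. For each $s\ge0$ there are $s$-optimal $T^-(s)$ and $T^+(s)$ such that*

$$T^-(s)\preceq T\preceq T^+(s)$$

*for every $s$-optimal $T$. Moreover, $T^+(s)\preceq T^-(s')$ whenever $s>s'\ge0$.*

**Proof.** Identify decoders with points of $[0,1]$. Suppose that the decoders of $T$ lie in $[a,b]$ and that $T'$ has none in $(a,b)$. Then $T\preceq T'$ by (F1), because a convex function minus its chord is non-positive on $[a,b]$ and non-negative outside.

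Let $g_s$ be the analogue of $G_s$ for this problem, and take its contact set as in (F2). Let $T^+(s)$ be carried by the two extreme contact points. Let $T^-(s)$ be carried by the nearest contact points on either side of the prior; it is trivial if the prior is a contact point. The first assertion follows.

Let $a<b$ be the extreme contact points at $s$; if they coincide there is nothing to prove. On $[a,b]$, the function $g_s$ lies on or above its chord. Now $g_{s'}=g_s+(s-s')h$, where $h$ is the strictly concave binary entropy. So $g_{s'}$ lies strictly above its chord on $(a,b)$, and has no contact point there. □

### B.2. Proof of Theorem 2

*Step 1: splitting the objective.* Given $X\in v$, let $B_v\in\{0,1\}$ indicate the child of $v$ that contains $X$. For $x\in v$, put

$$w_v:=\sum_{y:\,v(y)\subseteq v}W_x(y)=1-\sum_{y:\,v(y)\supsetneq v}W_x(y).$$

The second expression does not depend on $x\in v$. Note that $w_v=1$ at the root and $w_v=0$ at the leaves.

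We can generate $Y$ by a walk from the root. At a node $v$, with $X\in vb$, the walk stops and outputs $y$ with probability $W_X(y)/w_v$, for each $y$ with $v(y)=v$. It moves to $vb$ with the remaining probability $w_{vb}/w_v$. Call the outcome of this step $Z_v$. It is the output of a channel with input $B_v$, which we choose arbitrarily if $w_v=0$.

Given $(X,T)$ with $X\in v$, the walk reaches $v$ with probability $w_v$. Also, $Y$ determines the whole walk. The chain rule, applied to both $X$ and $Y$, gives

$$sI(X;T)-I(Y;T)=\sum_vp(v)\Big[sI(B_v;T|X\in v)-w_vI(Z_v;T|X\in v)\Big].\tag{A1}$$

The rate of $T$ is likewise $\sum_vp(v)I(B_v;T|X\in v)$.

*Step 2: solving all nodes at once.* For each internal node choose an encoder $\kappa_v(\cdot|b)$. Let $\bar\kappa_v$ be its output distribution under the law of $B_v$ given $X\in v$. Define $T=(T_v)_v$, with coordinates independent given $X$, by

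$$T_v\sim\kappa_v(\cdot|B_v)\ \text{ if }X\in v,\qquad T_v\sim\bar\kappa_v\ \text{ if }X\notin v.$$

We claim that, given $X\in v$, the coordinates at or below $v$ have law $\bigotimes_{v'\subseteq v}\bar\kappa_{v'}$. Argue by induction from the leaves. Given $X\in vb$, the coordinates strictly below $v$ have the product law. This holds by induction on the side of $vb$, and by construction on the other side. They are also independent of $T_v$. Averaging over $b$ proves the claim.

The coordinates not at or below $v$ have the same conditional law for every $x\in v$. So, given $X\in v$, the family $(T_{v'})_{v'\ne v}$ is independent of $(B_v,T_v)$. The term of $v$ in (A1) thus depends only on $\kappa_v$, and all terms can be minimised simultaneously.

If each $\kappa_v$ is followed by a channel, then $\bar\kappa_v$ is transformed by the same channel. The construction therefore preserves $\preceq$. Applying it to the encoders of Lemma A1 gives $s$-optimal representations $T^\pm(s)$ of $X$ with

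$$T^-(s)\preceq T^+(s)\preceq T^-(s')\qquad(s>s').$$

Any $s$-optimal $T$ minimises each term of (A1). By Lemma A1, its rate lies between those of $T^-(s)$ and $T^+(s)$.

*Step 3: reaching every parameter.* Let $T(s,\theta)$ use $T^+(s)$ with probability $\theta$ and $T^-(s)$ otherwise, and record the choice. It is $s$-optimal, and increases with $\theta$ in the order $\preceq$ by (F1).

For $0<\lambda\le H(X)$, choose a supergradient $s$ at $\lambda$. By (F3), some $s$-optimal representation has rate at most $\lambda$. Some also has rate at least $\lambda$: a bottleneck if $s>0$, and $X$ itself if $s=0$. So a suitable $T(s,\theta)$ has rate exactly $\lambda$, and is a bottleneck with that parameter.

Supergradients do not increase with $\lambda$, so these bottlenecks form a chain. For $\lambda>H(X)$, take $T=X$. □

## Appendix C. Section 3 Details

Throughout this appendix, $W$ is positive with distinct rows.

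### C.1. The Bottlenecks at High Rates

**Lemma A2.** *For small $s>0$, the $s$-optimal law is unique and has exactly $k$ decoders. They are the columns of a matrix $V(s)$ that tends to the identity as $s\to0$, with*

$$V_{xi}(s)=\exp\big(-(D_{xi}+o(1))/s\big)\qquad(x\ne i).\tag{A2}$$

**Proof.** Write the affine function of (F2) as $A(u)=\sum_xu_xA_x$. We have $A_x\le G_s(e_x)=H(W_x)$. Concavity of entropy gives

$$\sum_xp_xA_x\ge\sum_xp_xH(W_x)-s\log k.$$

Hence $A_x\to H(W_x)$ for every $x$.

At a contact point $u$ we have $H(uW)-\sum_xu_xH(W_x)\le s\log k$. The left side is non-negative and vanishes only at the vertices, because the rows are distinct. So all contact points approach vertices. Every vertex is approached, since $p$ has full support and is an average of contact points.

For a contact point near $e_i$, the equation $\gamma_s(u)_x=A_x$ gives $s\log u_x\to-D_{xi}$. Fix $0<c<\min_{x\ne i}D_{xi}$. For small $s$, the Hessian $Q_{s,u}$ is positive definite on the convex set where $0<u_x\le e^{-c/s}$ for all $x\ne i$. So there is exactly one contact point near $e_i$. These $k$ points are linearly independent, which determines the weights. □

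In particular, the optimal rate $\lambda(s)$ tends to $H(X)$ as $s\to0$.

### C.2. Proof of Theorem 3

(i) Fix an index $i$ that occurs in a violation. Among all $x$ for which some $m$ satisfies $D_{xi}>D_{xm}+D_{mi}$, choose one with least $D_{xi}$, and fix a corresponding $m$. Then $D_{mi}<D_{xi}$, so minimality gives

$$D_{mi}\le D_{mn}+D_{ni}\quad\text{for all }n.\tag{A3}$$

Choose $\eta>0$ with $D_{xi}>(1+\eta)D_{xm}+D_{mi}$. Put $V=V(s)$ and $V'=V(s/(1+\eta))$.

Suppose that there is SR for the two corresponding rates, along a sequence $s\to0$. By (F4) and (F1), $V=V'K$ for a column-stochastic matrix $K$. Since $V'_{nn}\ge1/2$, we have $K_{ni}\le2V_{ni}$. Hence

$$V_{mi}\le K_{mi}+V'_{mi}+2\sum_{n\ne m,i}V'_{mn}V_{ni}.$$

By (A2), (A3) and $\eta>0$, every term on the right other than $K_{mi}$ is $o(V_{mi})$. Thus $K_{mi}\ge V_{mi}/2$ eventually, and

$$V_{xi}\ge V'_{xm}K_{mi}\ge\tfrac12V'_{xm}V_{mi}.$$

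Comparing exponents gives $D_{xi}\le(1+\eta)D_{xm}+D_{mi}$, a contradiction.

(ii) Let $v_i$ be the columns of $V$, and put $\xi_{xi}=-s\log V_{xi}$ for $x\ne i$. The equations $\gamma_s(v_i)_x=\gamma_s(v_x)_x$ read

$$\xi_{xi}=-s\log V_{xx}+\sum_yW_x(y)\log\frac{(v_xW)(y)}{(v_iW)(y)}.$$

Regard the right side as a function of $s$ and $\xi$, with the diagonal of $V$ determined by its column sums. On a small ball around $(D_{xi})$, its first derivatives are $O(s^{-2}e^{-c/s})$. So the solution in this ball is unique. By the implicit function theorem it is smooth in $s$, with $\dot\xi=o(1)$. It follows that

$$\dot V_{xi}=V_{xi}\,(D_{xi}+o(1))/s^2\qquad(x\ne i),$$

and that $\dot V_{ii}$ is exponentially small.

For $x\ne m$, each term in the cofactor formula for $(V^{-1})_{xm}$ contains a product $V_{xn_1}V_{n_1n_2}\cdots V_{n_rm}$. The triangle inequality therefore gives $|(V^{-1})_{xm}|\le\exp(-(D_{xm}-o(1))/s)$. For $x\ne i$, consider

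$$(V^{-1}\dot V)_{xi}=(V^{-1})_{xx}\dot V_{xi}+\sum_{m\ne x,i}(V^{-1})_{xm}\dot V_{mi}+(V^{-1})_{xi}\dot V_{ii}.$$

By the strict triangle inequalities, the first term dominates. So $V^{-1}\dot V$ has positive off-diagonal entries for all small $s$.

The matrix $K(s)=V(s')^{-1}V(s)$ solves $\dot K=K\,V^{-1}\dot V$ with $K(s')=I$. It is therefore non-negative for small $s\ge s'$, and its columns sum to one. So the hulls grow as $s$ decreases.

The rate $\lambda(s)$ is continuous and monotone, and covers an interval $(\lambda_0,H(X))$. Theorem 1(a) gives SR on this interval. For parameters $\lambda\ge H(X)$, take $T=X$. □

### C.3. The Onset of Non-Trivial Bottlenecks

From now on, $W$ is also reduced and $k\ge3$. Define

$$R(q;p):=\frac{D(qW\|pW)}{D(q\|p)},\qquad s^*(p):=\sup_{q\ne p}R(q;p),\qquad\rho(p):=\max_{\mathbb Ef=0,\ f\ne0}\frac{\mathbb Eg^2}{\mathbb Ef^2}.$$

Here $f=f(X)$ with $X\sim p$, and $g=\mathbb E[f|Y]$.

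The function $\rho$ is continuous and $s^*$ is lower semicontinuous. The form $Q_{s,p}$ is positive definite exactly when $s>\rho(p)$. Taylor's formula with integral remainder gives

$$\rho(p)\le s^*(p),\qquad R(q;p)\le\max_{u\in[p,q]}\rho(u)\quad\text{for interior }q.\tag{A4}$$

Suppose that $s^*(p)=\rho(p)=s$, and let $f$ attain $\rho(p)$. Expand the non-negative function (3) at $u=p$ and $u'=p(1+\varepsilon f)$. The quadratic term vanishes, so the cubic term must vanish too:

$$s\,\mathbb Ef^3=\mathbb Eg^3.\tag{A5}$$

**Lemma A3.** *For almost every $p$, we have $s^*(p)>\rho(p)$.*

**Proof.** Consider the eigenvalue problem $\mathbb E[g|X]=sf$, with $\mathbb Ef=0$ and $s>0$. Its top eigenvalue is $\rho(p)$. We first find a source at which no eigenfunction satisfies (A5).

Number the inputs $0,\dots,k-1$ so that $W_0,\dots,W_d$ is an affine basis of the rows, and take $p_x\propto\varepsilon^x$. Suppose that, along a sequence $\varepsilon\to0$, there are eigenfunctions satisfying (A5). Normalise them by $\max|f|=1$, and assume $f\to f^\circ$.

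Let $j$ be the first index with $f^\circ_j\ne0$. Since $f_x=s^{-1}\sum_yW_x(y)g_y$ is linear in $W_x$, we have $j\le d$. Since $\mathbb Ef=0$, we have $j\ge1$, so $p_j\to0$.

Put $m=\max|g|$. We have

$$\sum_xp_xf_xW_x(y)=(pW)(y)\,g_y,$$

and $W_0,\dots,W_{j-1}$ are linearly independent. Hence $p_if_i=O(m+p_j)$ for $i<j$. As $f_i\to0$ for these $i$, we obtain $\mathbb Ef^2=o(m)+O(p_j)$.

On the other hand, $s\le m$, and so

$$m^2\min_{x,y}W_x(y)\le\mathbb Eg^2=s\,\mathbb Ef^2\le m\,\mathbb Ef^2.$$

Therefore both $m$ and $\mathbb Ef^2$ are $O(p_j)$. It follows that

$$\mathbb Ef^3=p_j\big((f^\circ_j)^3+o(1)\big),\qquad|\mathbb Eg^3|\le ms\,\mathbb Ef^2=O(sp_j^2).$$

This contradicts (A5). We may thus fix a source $p^0$ at which no eigenfunction satisfies (A5).

With $r=pW$, the vectors $\sqrt p\,f$ are the eigenvectors, for positive eigenvalues, of the symmetric matrix

$$\sqrt{p_xp_{x'}}\sum_y\frac{(W_x-r)(y)\,(W_{x'}-r)(y)}{r(y)}.$$

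This matrix is analytic in $p$, positive semidefinite, and of constant rank $d$. By Rellich's theorem [20, Section II.6], along any ray from $p^0$ its eigenvalues and an orthonormal eigenbasis can be chosen analytic.

On each of the $d$ positive branches, $s\,\mathbb Ef^3-\mathbb Eg^3$ is analytic and non-zero at $p^0$. So the closed set $\{s^*=\rho\}$ meets each ray in a countable set. Integration in polar coordinates shows that it is null. □

**Lemma A4.** *For almost every $p$, the supremum $s^*(p)$ is attained at a unique $q$, and both $Q_{s^*,p}$ and $Q_{s^*,q}$ are positive definite.*

**Proof.** We work on the open set $\{s^*>\rho\}$, where $Q_{s^*,p}$ is positive definite. By (A4), the supremum is attained, and the maximisers stay away from $p$ locally uniformly. Hence $s^*$ is locally Lipschitz, and so is differentiable almost everywhere.

At a point of differentiability, every maximiser $q$ satisfies

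$$ds^*(p)\,v=d_pR(q;p)\,v=\frac{Q_{s^*,p}(q-p,v)}{D(q\|p)}.$$

So $(q-p)/D(q\|p)$ is the same for all maximisers, and they lie on one ray from $p$. Along a ray, $D(p+tv\|p)/t$ is strictly increasing. Thus $q$ is unique. By (3) it is a contact point, so it is interior and $\gamma_{s^*}(q)=\gamma_{s^*}(p)$.

Let $M$ be the set of triples $(p,q,s)$ with $p\ne q$ interior, $s>\rho(p)$ and $\gamma_s(q)-\gamma_s(p)=0$. By (4), the derivative of this equation in $p$ has image $p^\perp$. Its derivative in $s$ is $\log(q/p)$, whose pairing with $p$ is $-D(p\|q)\ne0$. So $M$ is a smooth manifold of dimension $k-1$.

By Sard's theorem, almost every $p$ is a regular value of the projection of $M$ onto $p$. At points of $M$ above such a $p$, the map $d\gamma_s(q)$ is injective. By (4), $Q_{s,q}$ is then non-degenerate. At a contact point it is positive semidefinite, hence positive definite. □

### C.4. Bottlenecks with Two Decoders

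**Lemma A5.** *Let $p$ and $q$ be as in Lemma A4. For $s$ in an interval $J=(s^*-\delta,s^*)$, the $s$-optimal law is unique and has two decoders $a(s),b(s)$. They are analytic in $s$, and tend to $p,q$ as $s\uparrow s^*$. If $(p,W)$ is pairwise refinable, they lie on the line through $p$ and $q$.*

**Proof.** We solve

$$\gamma_s(a)=\gamma_s(b),\qquad(1-\theta)a+\theta b=p$$

near $(a,b,\theta,s)=(p,q,0,s^*)$. This is a system of $2k-1$ equations in the $2k-1$ unknowns $(a,b,\theta)$. Its linearisation is

$$d\gamma_{s^*}(p)\,\delta a-d\gamma_{s^*}(q)\,\delta b+\delta s\log(p/q)=0,\qquad\delta a=-\delta\theta\,(q-p).$$

Pairing the first equation with $q$ and using (4) gives

$$\delta\theta\;Q_{s^*,p}(q-p,q-p)=-\delta s\;D(q\|p).$$

If $\delta s=0$, then $\delta\theta$, $\delta a$ and $\delta b$ vanish in turn. The implicit function theorem thus gives an analytic solution with $d\theta/ds<0$. In particular, $0<\theta<1/2$ just below $s^*$.

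At $s^*$, the only contact points are $p$ and $q$, and both Hessians are positive definite. For nearby $s$, the function $G_s$ is strictly convex on fixed neighbourhoods of $p$ and $q$. Outside them, it stays strictly above the common tangent plane at $a,b$, by compactness. So $a,b$ are the only contact points.

The optimal laws differ for different $s$, since $\theta$ is strictly monotone. If the problem is pairwise refinable, (F4) and (F1) show that the segments $[a(s),b(s)]$ are nested. They all contain their limit $[p,q]$. □

### C.5. Rigidity of the Line

We use the following theorem.

**Ax's theorem** [17]. *Let $F_1,\dots,F_n$, with $n\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(F_1,\dots,F_n,e^{F_1},\dots,e^{F_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Lemma A6.** *Let $v\ne0$ be a tangent vector. Let $a=p+t_1(s)v$ and $b=p+t_2(s)v$ be distinct interior points, analytic in $s$ on an interval, with $\gamma_s(a)=\gamma_s(b)$. Then $f=v/p$ takes at most two non-zero values.*

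**Proof.** Put $g=vW/pW$. For each value $c$ of $f$ or $g$, define

$$\Lambda_c:=\log\frac{1+ct_1}{1+ct_2}.$$

This function vanishes nowhere if $c\ne0$. The hypothesis reads

$$s\,\Lambda_{f_x}=\sum_yW_x(y)\,\Lambda_{g_y}\qquad\text{for all }x.$$

Suppose that $f$ takes three distinct non-zero values $c_1,c_2,c_3$. Write three corresponding equations as $sL_i=M_i$, where $L_i=\Lambda_{c_i}$. Then

$$N_{ij}:=L_iM_j-L_jM_i=0,\qquad\text{and }M_i/L_i=s\text{ is not constant.}\tag{A6}$$

*Claim 1: $L_1,L_2,L_3$ are not all proportional.* Suppose that $L_i=\kappa_iL$. The Möbius map $c\mapsto(1+ct_1)/(1+ct_2)$ sends $0,c_1,c_2,c_3$ to $1,e^{\kappa_1L},e^{\kappa_2L},e^{\kappa_3L}$. So the numbers $0,\kappa_1,\kappa_2,\kappa_3$ are distinct, and the four images have a constant non-zero cross-ratio.

If $L$ were constant, the Möbius map would be constant, and so would $M_1/L_1$. Hence $L$ ranges over an interval. By analyticity, the cross-ratio identity then holds for all real values of $L$. Order the four exponentials as $r_1,\dots,r_4$ by increasing exponent. Then

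$$\frac{(r_1-r_2)(r_3-r_4)}{(r_1-r_3)(r_2-r_4)}\longrightarrow0\qquad(L\to+\infty),$$

a contradiction.

*Claim 2: the $L_i$ and $M_i$ cannot all be real affine functions of an algebraically independent family of functions.* Otherwise the equations $N_{ij}=0$ are polynomial identities. By Claim 1, some $L_i$ and $L_j$ are not proportional, and we may take $L_i$ non-constant. It is then irreducible and does not divide $L_j$, so it divides $M_i$. By degree, $M_i/L_i$ is constant, contradicting (A6).

Now choose a maximal subfamily $F_1,\dots,F_n$ of the $\Lambda_c$ that is linearly independent over $\mathbb Q$ modulo constants. Every $\Lambda_c$ is affine in the $F_i$, and $n\ge1$ by (A6). Each $e^{F_i}$ lies in $\mathbb C(t_1,t_2)$.

If $t_1,t_2$ are algebraically dependent, Ax's theorem makes the $F_i$ algebraically independent. This contradicts Claim 2.

So $t_1,t_2$ are algebraically independent. Then no non-trivial product of integer powers of the $e^{\Lambda_c}$, $c\ne0$, is constant. Hence the $F_i$ are exactly these $\Lambda_c$, and they include $L_1,L_2,L_3$. By Ax's theorem, they have transcendence degree at least $n-1$.

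Their real polynomial relations therefore form a prime ideal of height at most one, which is generated by a single polynomial $P$. If $P=0$ or $\deg P=1$, we contradict Claim 2, after eliminating one variable in the second case.

Thus $\deg P\ge2$. The quadratic forms $N_{23},N_{31},N_{12}$ are then constant multiples $\alpha_1P,\alpha_2P,\alpha_3P$. The polynomial identity

$$L_1N_{23}+L_2N_{31}+L_3N_{12}=0$$

gives $\sum_i\alpha_iL_i=0$. As the $L_i$ are distinct variables, all $\alpha_i$ vanish. So $N_{12}$ is the zero polynomial, and $L_1$ divides $M_1$. This again contradicts (A6). □

### C.6. From the Line to a Symmetry

**Lemma A7.** *Outside a null set of sources, the following holds. If $(p,W)$ is pairwise refinable, then some transposition $\sigma$ is a symmetry of $W$ and satisfies $\sigma p\ne p$ and $s^*(p)=R(\sigma p;p)$.*

**Proof.** Let $p$ satisfy Lemma A4, and let $(p,W)$ be pairwise refinable. By Lemmas A5 and A6, the mean-zero function $(q-p)/p$ takes one positive value on a set $A$ and one negative value on a set $B$. It vanishes on the remaining set $C$.

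Let $p^A,p^B$ be the conditional distributions on $A$ and $B$, and put $\mu=p(A\cup B)$. The line through $p$ and $q$ meets $\Delta$ in the points

$$u(t)=p\,\mathbf 1_C+\mu\big(tp^A+(1-t)p^B\big),\qquad0\le t\le1.$$

Put $m_t=u(t)W$. All $m_t$ are positive. Also $m_1\ne m_0$, since $R(q;p)>0$.

*Step 1: continuation to $s=0$.* The function $g_s(t)=G_s(u(t))$ satisfies

$$t(1-t)g_s''(t)=\mu s-\varphi(t),\qquad\varphi(t):=t(1-t)\sum_y\frac{(m_1-m_0)(y)^2}{m_t(y)}.$$

As in [10], $\varphi$ is concave. In fact it is strictly concave, because $t(1-t)/m_t$ has second derivative $-2m_0m_1/m_t^3$ in each coordinate. It vanishes at $0$ and $1$.

Put $s_0=\max\varphi/\mu$, and let $0<s<s_0$. Then $g_s''$ is negative on one open interval, and positive outside the closure of that interval. Any maximal interval on which $g_s$ exceeds its convex envelope contains a point with $g_s''<0$. Its endpoints are interior contact points, so they have $g_s''\ge0$. There is thus exactly one such interval, $(t_1(s),t_2(s))$, and it contains the interval of concavity.

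We have $g_s''>0$ at both endpoints. Otherwise $g_s$ would fall below its tangent just inside the interval. The common tangent equations have Jacobian $\pm g_s''(t_1)g_s''(t_2)(t_2-t_1)\ne0$, so $t_1,t_2$ are analytic on $(0,s_0)$. As $s\to0$, the interval of concavity fills $(0,1)$, so $t_1\to0$ and $t_2\to1$.

For $s\in J$, the points $u(t_1),u(t_2)$ are the decoders of Lemma A5. By analyticity, their equality of $\gamma_s$ extends to all $s\in(0,s_0)$:

$$s\log\frac{u(t_2)_x}{u(t_1)_x}=\sum_yW_x(y)\log\frac{m_{t_2}(y)}{m_{t_1}(y)}=:M_x.\tag{A7}$$

*Step 2: $A$ and $B$ are singletons.* Suppose that $x\ne x'$ both lie in $A$. The left sides of (A7) agree for $x$ and $x'$. Letting $s\to0$ gives

$$\sum_y(W_x-W_{x'})(y)\log\frac{m_1(y)}{m_0(y)}=0.$$

Moving source mass from $x'$ to $x$ fixes $m_0$ and moves $m_1$ in the direction $W_x-W_{x'}$. So the left side strictly increases. For each of the finitely many choices of $(A,B,x,x')$, the equation therefore holds only on a null set of sources. The same argument applies to $B$.

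After discarding these null sets, $A=\{i\}$ and $B=\{j\}$. Since $k\ge3$, the set $C$ is non-empty.

*Step 3: the decoders are mirror images.* Fix $x\in C$, and put $\psi(t)=\sum_yW_x(y)\log m_t(y)$. This function is strictly concave, and analytic near $[0,1]$. By (A7), $\psi(t_1)=\psi(t_2)$. Hence $\psi(0)=\psi(1)$ and $\psi'(0)>0>\psi'(1)$.

For small $s$ we can therefore write $1-t_2=t_1\,\omega(t_1)$, where $\omega$ is analytic at $0$ and $\omega(0)>0$. Then $M_i$ and $M_j$ are analytic functions of $t_1$ at $0$. Adding (A7) for $i$ and $j$ gives $sN=M_i+M_j$, where

$$N=\log\frac{t_2(1-t_2)}{t_1(1-t_1)}=\log\frac{t_2\,\omega(t_1)}{1-t_1}$$

is also analytic at $t_1=0$.

If $N$ were not identically zero, then $s$ would be a non-zero meromorphic function of $t_1$ at $0$. So would be $\log t_1=\log t_2-M_i/s$, which is impossible. Hence $N\equiv0$, that is, $t_1+t_2=1$.

By analyticity, this holds for all $s\in(0,s_0)$. The two decoders are thus exchanged by $\sigma=(i\ j)$. Letting $s\uparrow s^*$ gives $q=\sigma p$.

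*Step 4: $\sigma$ is a symmetry.* Write $\ell_y(p)=(pW)(y)$. For the above $x\in C$, the equation $\gamma_{s^*}(p)_x=\gamma_{s^*}(\sigma p)_x$ reads

$$\sum_yW_x(y)\log\frac{\ell_y(p)}{\ell_y(\sigma p)}=0.$$

For fixed $(\sigma,x)$, this analytic equation holds either on a null set or identically. We discard the null sets. In the other case, it extends by homogeneity to the positive orthant. Differentiating in $p_x$ gives an identity of rational functions:

$$\sum_y\frac{W_x(y)^2}{\ell_y(p)}=\sum_y\frac{W_x(y)^2}{\ell_y(\sigma p)}.$$

The forms $\ell_y$ are pairwise non-proportional. Matching poles gives a permutation $\tau$ and constants $c_y>0$ with $\ell_y\circ\sigma=c_y\ell_{\tau y}$. The coefficients of $p_x$ give $W_x(y)=c_yW_x(\tau y)$. The residues give $W_x(y)^2=c_yW_x(\tau y)^2$. So $c_y=1$ for all $y$, and $\sigma$ is a symmetry. □

### C.7. Proof of Theorem 5

Part (i) is immediate from Lemma A7.

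For (ii), by Lemma 1(ii) it suffices to find one source that is not pairwise refinable. Suppose that there is none. By Lemma A7, a dense set of sources satisfies $s^*(p)=R(\sigma p;p)$ for some transposition symmetry $\sigma$.

*Every transposition is a symmetry.* Fix $i\ne j$, and let such sources tend to $(e_i+e_j)/2$. Passing to a subsequence, assume that $\sigma$ is constant. The values $s^*(p)\ge R(e_i;p)$ stay bounded away from zero.

If $\sigma$ moves exactly one of $i,j$, then $D(\sigma p\|p)\to\infty$. The numerator of $R$ is bounded, so $R(\sigma p;p)\to0$.

If $\sigma=(x\ x')$ fixes both $i$ and $j$, compare the two terms of the Hessian along $[p,\sigma p]$, in the direction $e_x-e_{x'}$. Their ratio is $O(p_x+p_{x'})$, so again $R(\sigma p;p)\to0$.

Hence $\sigma=(i\ j)$. As $i,j$ were arbitrary, every permutation is a symmetry.

*The uniform source gives a contradiction.* Now let such sources tend to the uniform distribution $\bar p$. Then $\sigma p\to\bar p$ as well. Lower semicontinuity and (A4) give $s^*(\bar p)=\rho(\bar p)$.

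The quadratic forms $\mathbb Ef^2$ and $\mathbb Eg^2$ at $\bar p$ are invariant under all permutations. They are therefore proportional on mean-zero functions. So every non-zero mean-zero $f$ attains $\rho(\bar p)$ and satisfies (A5).

Take $f=k\mathbf 1_{\{X=x\}}-1$, for which $\mathbb Ef^3=(k-2)\mathbb Ef^2$. The corresponding conditional expectation is $g_x=k\pi_x-1$, where $\pi_x=P(X=x|Y)$. Equation (A5) becomes

$$(k-2)\,\mathbb Eg_x^2=\mathbb Eg_x^3\qquad\text{for every }x.$$

However, using $\sum_x\pi_x=1$,

$$\sum_x\big((k-2)g_x^2-g_x^3\big)=k^2\sum_x\pi_x(1-\pi_x)(k\pi_x-1)=k^2\sum_{x<x'}(\pi_x-\pi_{x'})^2(1-\pi_x-\pi_{x'}).$$

Each factor $1-\pi_x-\pi_{x'}$ is positive, because $W$ is positive and $k\ge3$. The posterior $\pi$ is non-uniform for some output, because the rows are distinct. So the right side has positive expectation, a contradiction. □
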